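\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Rank-One Output Consensus Design for Heterogeneous Minimum-Phase Nonlinear Multi-Agent Systems with Any Number of Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study output consensus of heterogeneous nonlinear agents with $p$ outputs. The agents measure their own states, are globally input-output linearizable, and have input-to-state stable internal dynamics. Nguyen's minimum-rank design uses one rank-$1$ loop per output and therefore has rank $p$. We construct a time-invariant controller of rank $1$ for every $p$, with a single controller state per agent. For any positive coupling strength and any initial state, it achieves exponential consensus on every fixed directed graph with a spanning tree, at the asymptotic speed of the rank-$p$ design. Under irreducible finite-state Markov switching, it does so almost surely and in all moments if and only if the union graph, which may be unbalanced, has a spanning tree. A variant covers uniformly jointly rooted graphs and stationary ergodic graphs that are rooted in the mean. The controller state is a local clock, synchronized through the same scalar signal that carries the outputs. Plant states and inputs stay bounded, whereas the clock and the transmitted signal grow linearly. Conversely, consider time-invariant controllers on Euclidean state spaces that work on all rooted graphs and let an isolated agent keep its own rest value. If they are linear, or if their remaining states are uniformly ultimately bounded, we prove that their rank is at least $p$.
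\end{abstract}

\section{Introduction}

In a multi-agent system (MAS), agreement has to be reached through signals exchanged between neighbors. The rank of a consensus controller is the number of scalar signals that each link must carry. This paper asks how small that number can be when the agents must agree on a vector.

For single integrators, the connectivity needed for consensus is well understood on fixed and switching directed graphs \cite{Moreau,RenBeard}. Spanning-tree criteria without balance are also known for Markovian \cite{Matei} and stationary ergodic \cite{Tahbaz} switching. Identical neutrally stable linear agents can be synchronized through any detectable output on a fixed graph with a spanning tree \cite{Tuna}. However, detectability of $p$ constant modes requires $p$ signals.

For heterogeneous agents, the usual approach is to synchronize a common internal model and let each agent track it \cite{Wieland,LuLiu}. Nguyen \cite{Nguyen} combined feedback linearization with a rank-$1$ gain that works for every positive coupling strength. The rank-$1$ theorems of that paper concern single-output agents, on fixed graphs with a spanning tree \cite[Thms.~2, 3]{Nguyen} and under Markov switching with a balanced union graph \cite[Thm.~4]{Nguyen}. An agent with $p$ outputs is decoupled into $p$ such loops \cite[Sec.~IV]{Nguyen}, so the resulting controller has rank $p$.

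The closest work on sending fewer than $p$ signals comes from distributed computation. In the scalarized compression of Wang, Ren, Yuan and Shi \cite{Wang}, developed further in \cite{RenST}, all agents project their states on a common time-varying direction, for instance by sending the coordinates in turn. Rostami and Kia \cite{Rostami} draw the direction from a shared random seed at synchronized instants. These scalar schemes are analyzed on fixed undirected graphs, and they presuppose a common clock. In other words, the agents already agree on one variable before the protocol starts.

We keep the reduction to integrators that underlies \cite{Nguyen} and the idea of sending coordinates in turn \cite{Wang}. Clock synchronization by consensus is also classical \cite{Schenato}. The difficulty is to do both through one diffusive signal, since an agent whose clock is wrong mistakes data for time and time for data. Our main device is an encoding under which data may distort the size of a perceived clock difference but never its sign.

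For globally input-output linearizable agents with input-to-state stable (ISS) internal dynamics and local state feedback, the contributions are as follows.

First, one time-invariant controller of {\it rank $1$ and order $1$} achieves consensus of {\it any number of outputs} on every fixed graph with a spanning tree (Theorem~\ref{th-fixed}). It works for every coupling strength and all initial states, and it retains the asymptotic speed of \cite{Nguyen}. It needs no common clock, no identifiers and no knowledge of the network.

Second, the same controller works under irreducible Markov switching exactly when the union graph has a spanning tree (Theorem~\ref{th-markov}). A variant handles uniformly jointly rooted graphs and ergodic graphs that are rooted in the mean (Theorem~\ref{th-general}). These connectivity conditions are the familiar ones. What is new is that one signal suffices under them when $p\geq2$.

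Third, our controller is nonlinear and its clock is unbounded, and we prove that both features are necessary for a rank below $p$ (Theorem~\ref{th-lower}). This holds among globally convergent, graph-independent, time-invariant controllers on Euclidean state spaces under which an isolated agent keeps its own rest value.

\section{Preliminaries}

\subsection{Notations and Symbols}

We write $(a)_+=\max\{a,0\}$ and $\osc(x)=\max_ix_i-\min_ix_i$. The vector of ones is $\mathbf{1}_N$, and matrix inequalities are entrywise. The upper density of a measurable set $J\subset[0,\infty)$ is $\limsup_{t\to\infty}|J\cap[0,t]|/t$; lower density and density are defined likewise. Differential equations are understood in the sense of Carath\'eodory.

\subsection{Graph Theory}

There are $N\geq2$ agents. The weights $a_{ij}(t)\geq0$ are bounded and measurable, $a_{ii}=0$, and $a_{ij}(t)>0$ means that $i$ receives from $j$. With the coupling strength $\mu>0$, put
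\[
\bar a=\mu\sup_{t,i}\sum_ja_{ij}(t).
\]
A graph has a spanning tree, or is rooted, if information from some node reaches all the others. Otherwise there are two disjoint nonempty sets of nodes, neither of which receives anything from outside itself.

The Laplacian $\mathcal L$ of a fixed rooted graph has a simple zero eigenvalue, and its other eigenvalues have positive real parts \cite{RenBeard}. We denote the least of these real parts by $\lambda_2$, and define $\pi$ by $\pi^T\mathcal L=0$ and $\pi^T\mathbf 1_N=1$.

\subsection{Consensus of Single Integrators}

Consider
\begin{equation}\label{lin}
\dot x_i=\sum_{j\neq i}w_{ij}(t)(x_j-x_i),
\end{equation}
with measurable $w_{ij}\geq0$ and $\sum_jw_{ij}\leq W$. An interval is {\it $\delta$-rooted} for these weights if the edges whose weight has integral at least $\delta$ over it form a rooted graph. The next lemma is a form of Moreau's theorem \cite{Moreau}. We include a proof because we need uniform constants.

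\begin{lem}\label{lem-moreau}
Along \eqref{lin}, the intervals $[\min_ix_i(t),\max_ix_i(t)]$ are nested. If $[t_0,t_0+T]$ contains $N^2$ nonoverlapping $\delta$-rooted intervals, then
\[
\osc x(t_0+T)\leq\big(1-e^{-WT}\min\{1,\delta\}^{N-1}\big)\osc x(t_0).
\]
\end{lem}

\begin{IEEEproof}
Let $\Psi(t,s)$ be the transition matrix. The matrix $U(t,s)=e^{W(t-s)}\Psi(t,s)$ solves a linear equation with nonnegative coefficients. Hence $U(t,s)\geq I$ and $U_{ij}(t,s)\geq\int_s^tw_{ij}$. In particular $\Psi$ is stochastic, which gives the first claim.

Some node $j$ is a root for at least $N$ of the given intervals. In each of them, an edge leaves every proper set of nodes containing $j$. By induction, after the $m$th of these intervals at least $\min\{N,m+1\}$ entries in column $j$ of $U(\cdot,t_0)$ are at least $\min\{1,\delta\}^m$. So all entries in column $j$ of $\Psi(t_0+T,t_0)$ are at least $e^{-WT}\min\{1,\delta\}^{N-1}$, and the estimate follows.
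\end{IEEEproof}

\section{Rank-One Output Consensus of MIMO Nonlinear MASs with Fixed Directed Topology}

\subsection{Agent Models}

The agents are
\begin{equation}\label{agent}
\dot x_i=f_i(x_i)+G_i(x_i)u_i,\qquad y_i=h_i(x_i)\in\R^p,
\end{equation}
with smooth data. The dimensions of $x_i$ and $u_i$ may depend on $i$, and agent $i$ measures $x_i$. We use the assumptions of \cite[Sec.~IV]{Nguyen}, stated globally.

\begin{itemize}
\item[{\bf A1:}] There are integers $\rho_{ik}\geq1$ and global coordinates $(\xi_i,\eta_i)$ in which $\xi_i$ lists $y_{ik},\ldots,y_{ik}^{(\rho_{ik}-1)}$ for $k=1,\ldots,p$, and
\[
\big(y_{ik}^{(\rho_{ik})}\big)_{k=1}^p=\check\alpha_i(x_i)+\Pi_i(x_i)u_i,
\]
where $\Pi_i$ has rank $p$ everywhere.
\item[{\bf A2:}] Under $u_i=\Pi_i^T(\Pi_i\Pi_i^T)^{-1}(\check u_i-\check\alpha_i)$, the $\eta_i$-subsystem is ISS with input $(\xi_i,\check u_i)$.
\end{itemize}

Fix $\beta>0$ and define the {\it rest value} $r_i\in\R^p$, a linear function of $\xi_i$, by
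\[
r_{ik}=\Big(1+\frac1\beta\frac{d}{dt}\Big)^{\rho_{ik}-1}y_{ik}.
\]
Writing $\rho=\rho_{ik}$, apply the feedback in A2 with
\begin{equation}\label{inner}
\check u_{ik}=\beta^{\rho-1}\Big(v_{ik}-\sum_{m=0}^{\rho-2}\binom{\rho-1}{m}\beta^{-m}y_{ik}^{(m+1)}\Big).
\end{equation}
This gives $\dot r_i=v_i$, where $v_i$ is a new input.

\begin{lem}\label{lem-track}
If $v_i$ is locally bounded, then $x_i$ exists for all $t\geq0$. If $r_i$ and $v_i$ are bounded, so are $x_i$ and $u_i$. For each $\alpha\in(0,\beta)$ there is $C$ such that, for all $c\in\R^p$,
\begin{align*}
\|y_i(t)-c\|\leq C\Big(&e^{-\alpha t}(\|\xi_i(0)\|+\|c\|)+\|r_i(t)-c\|\\
&+\int_0^te^{-\alpha(t-s)}\|r_i(s)-c\|\,ds\Big).
\end{align*}
\end{lem}

\begin{IEEEproof}
The signal $y_{ik}-c_k$ is the response to $r_{ik}-c_k$ of a linear filter with all poles at $-\beta$, or equals it if $\rho_{ik}=1$. This gives the estimate and bounds $\xi_i$. The other claims follow from \eqref{inner}, A1 and A2.
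\end{IEEEproof}

\begin{defi}\label{def-rank}
A distributed controller has {\it rank $q$} if each agent transmits a function $z_i\in\R^q$ of its own plant and controller states, and uses the network only through
\begin{equation}\label{zeta}
\zeta_i=\mu\sum_ja_{ij}(t)(z_j-z_i).
\end{equation}
\end{defi}

For a linear coupling $\mu K\sum_ja_{ij}(x_j-x_i)$, factoring $K$ gives $q=\operatorname{rank}K$, as in \cite{Nguyen}.

\subsection{Controller Design}

Each agent has one controller state $\tau_i\in\R$, its clock. Let $\Delta=8(p+1)$. For $n\in\Z$, call $Z_n=[8n-3,8n+3]$ a {\it zone of type $k$}, where $k\in\{0,\ldots,p\}$ is the residue of $n$ modulo $p+1$. Zones of type $0$ carry the time, and zones of type $k\geq1$ carry the $k$th coordinate.

Data are compressed by
\[
\psi(x)=\int_0^x\min\{1,e^{1-|s|}\}\,ds\in(-2,2).
\]
Thus $\psi(x)=x$ for $|x|\leq1$, and
\begin{equation}\label{tail}
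2-|\psi(x)|=\psi'(x)\qquad\text{for }|x|\geq1.
\end{equation}
The encoder is defined for $\tau\in Z_n$ by
\[
H(\tau,r)=\begin{cases}\tau,&Z_n\text{ of type }0,\\ 8n+\psi(r_k),&Z_n\text{ of type }k\geq1,\end{cases}
\]
and by affine interpolation in $\tau$ between consecutive zones.

For $k=0,\ldots,p$, the gates are
\[
\chi_k(\tau)=2(p+1)\big(2-\dist(\tau,8k+\Delta\Z)\big)_+.
\]
Each gate has period $\Delta$, mean $1$, maximum $\Delta/2$ and Lipschitz constant $2(p+1)$.

The decoder is
\[
g(x,\zeta)=\frac{\zeta}{\psi'(x)+(b(x)\zeta)_+},\quad b(x)=\sgn(x)(1-\psi'(x)).
\]
With any clock rate $\omega>0$, the controller is
\begin{equation}\label{ctl}
\begin{aligned}
z_i&=H(\tau_i,r_i),\\
\dot\tau_i&=\omega+\chi_0(\tau_i)\zeta_i,\\
v_{ik}&=\chi_k(\tau_i)\,g(r_{ik},\zeta_i),\qquad k=1,\ldots,p.
\end{aligned}
\end{equation}
It is time-invariant and locally Lipschitz, and it has rank $1$. Since $v_i=0$ when $\zeta_i=0$, no consensus value is built into it.

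The following property of the encoder drives the analysis.

\begin{lem}\label{lem-order}
If $\chi_0(\tau)>0$, then for all $\tau'\in\R$ and $r,r'\in\R^p$ there is $\gamma\in[1/6,6]$ with
\[
H(\tau',r')-H(\tau,r)=\gamma(\tau'-\tau).
\]
\end{lem}

\begin{IEEEproof}
Since $H(\tau+\Delta,r)=H(\tau,r)+\Delta$, we may assume $|\tau|<2$, so that $H(\tau,r)=\tau$. On the zones, and hence everywhere,
\begin{equation}\label{five}
|H(\tau',r')-\tau'|\leq5.
\end{equation}
If $|\tau'|\leq3$, take $\gamma=1$. If $\tau'>3$, then $H(\tau',r')\geq3$ and $d=\tau'-\tau\geq1$. Therefore
\[
d/6\leq\max\{1,d-5\}\leq H(\tau',r')-\tau\leq d+5\leq6d.
\]
The case $\tau'<-3$ is analogous.
\end{IEEEproof}

\subsection{Convergence Analysis}

The next two lemmas allow time-varying graphs, so that they also serve in Section~\ref{sec-switch}. Put
\begin{gather*}
\theta_i=\tau_i-\omega t,\qquad D(t)=\osc\tau(t),\\
\psi_k=(\psi(r_{ik}))_{i=1}^N,\qquad R_0=\max\{2,\max_{i,k}|r_{ik}(0)|\}.
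\end{gather*}

\begin{lem}\label{lem-basic}
Closed-loop solutions exist for all $t\geq0$ and have the following properties.
\begin{itemize}
\item[(i)] The vector $\theta$ satisfies \eqref{lin} with weights between $\frac16\mu a_{ij}\chi_0(\tau_i)$ and $6\mu a_{ij}\chi_0(\tau_i)$. Hence $D$ is nonincreasing. Also $|\zeta_i|\leq\bar a(D+10)$.
\item[(ii)] $|r_{ik}(t)|\leq R_0+\Delta t$.
\item[(iii)] While $D\leq1$, each $\psi_k$ satisfies \eqref{lin} with weights $\mu a_{ij}\chi_k(\tau_i)\varrho_{ik}$, where $1/(1+\bar a)\leq\varrho_{ik}\leq1$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Part (i) follows from Lemmas~\ref{lem-moreau} and \ref{lem-order} and from \eqref{five}.

For $|x|\geq2$ and any $\zeta$, we have $\sgn(x)g(x,\zeta)\leq1/|b(x)|<2$. Since $\chi_k\leq\Delta/2$, part (ii) follows. Parts (i) and (ii) exclude finite escape of $(\tau,r)$, and Lemma~\ref{lem-track} does so for the plants.

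For (iii), suppose $\chi_k(\tau_i)>0$; otherwise $\dot r_{ik}=0$ and we set $\varrho_{ik}=1$. Then $|\tau_i-8n|<2$ for a zone $Z_n$ of type $k$, and $D\leq1$ places every clock in $Z_n$. Consequently
\begin{equation}\label{clean}
\zeta_i=\mu\sum_ja_{ij}\big(\psi(r_{jk})-\psi(r_{ik})\big),
\end{equation}
and $\frac{d}{dt}\psi(r_{ik})=\chi_k(\tau_i)\varrho_{ik}\zeta_i$ with
\begin{equation}\label{varrho}
\varrho_{ik}=\frac{\psi'(r_{ik})}{\psi'(r_{ik})+(b(r_{ik})\zeta_i)_+}.
\end{equation}
This factor equals $1$ unless $|r_{ik}|>1$ and $\zeta_i$ has the sign of $r_{ik}$. In that case \eqref{clean} and \eqref{tail} give
\[
|\zeta_i|\leq\bar a(2-|\psi(r_{ik})|)=\bar a\psi'(r_{ik}).
\]
As $|b|<1$, we obtain $\varrho_{ik}\geq1/(1+\bar a)$.
\end{IEEEproof}

Let $F=\Delta/\omega$, and fix $a,T>0$. Call an interval {\it complete} if there is a spanning tree each of whose edges satisfies $a_{ij}\geq a$ throughout some subinterval of length $F$. The subinterval may depend on the edge. Call a block $[lT,(l+1)T]$, $l=0,1,\ldots$, {\it good} if it contains $N^2$ nonoverlapping complete intervals. Let $n(s,t)$ count the good blocks contained in $[s,t]$, and set
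\[
T_0=\inf\{t\geq0:D(t)\leq1\},\qquad R_1=R_0+\Delta T_0.
\]

\begin{lem}\label{lem-main}
There are $\kappa\in(0,1)$, independent of the initial state, and $n_0$, depending on it only through $D(0)$, with the following properties. Both constants depend on the graph only through $N$, $a$, $\bar a$ and $T$.
\begin{itemize}
\item[(i)] If $n(0,t)\geq n_0$, then $T_0\leq t$.
\item[(ii)] If infinitely many blocks are good, then $D(t)\to0$, the signals $x_i,u_i,\zeta_i$ are bounded, and all $r_i$ converge to one vector $y^*$. For $t\geq T_0$,
\begin{equation}\label{box}
\min_ir_{ik}(t)\leq y_k^*\leq\max_ir_{ik}(t).
\end{equation}
Moreover, $|r_{ik}|\leq R_1$ at all times, and the error $e(t)=\max_{i,k}|r_{ik}(t)-y^*_k|$ satisfies
\begin{equation}\label{decay}
e(t)\leq4\exp(R_1)(1-\kappa)^{n(T_0,t)},\qquad t\geq T_0.
\end{equation}
\end{itemize}
\end{lem}

\begin{IEEEproof}
We first show that no agent can skip its clock gate. Let $Z=\bar a(D(0)+10)$ and $M=\int_t^{t+F}\chi_0(\tau_i(s))\,ds$. For $0\leq s\leq F$,
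\[
|\tau_i(t+s)-\tau_i(t)-\omega s|\leq ZM.
\]
The mean and the Lipschitz constant of $\chi_0$ then give
\begin{equation}\label{listen}
F=\int_0^F\chi_0(\tau_i(t)+\omega s)\,ds\leq M+2(p+1)FZM.
\end{equation}
Thus $M\geq M_0:=F/(1+2(p+1)FZ)$. By Lemma~\ref{lem-basic}(i), every complete interval is $(\mu aM_0/6)$-rooted for the weights of $\theta$, whose row sums are at most $3\Delta\bar a$. By Lemma~\ref{lem-moreau}, each good block multiplies $D$ by at most a factor less than $1$, which depends on the initial state only through $D(0)$. This proves (i), and also $D\to0$ in (ii).

Next take an interval of length $F$ in $[T_0,\infty)$. Throughout it, all $\theta_i$ lie within $1/2$ of a constant $\theta^0$; we use only the weaker bound $3/4$. For $k\geq1$, the times at which $\dist(\omega t+\theta^0,8k+\Delta\Z)\leq1$ occupy measure $2/\omega$ in this interval. At those times $\chi_k(\tau_i)\geq2(p+1)/4\geq1$ for all $i$.

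By Lemma~\ref{lem-basic}(iii), each complete interval after $T_0$ is therefore $\delta$-rooted for the weights of $\psi_k$, with $\delta=2\mu a/(\omega(1+\bar a))$. Their row sums are at most $\Delta\bar a/2$. Lemma~\ref{lem-moreau} gives $\kappa$, independent of the initial state, with
\[
\osc\psi_k(t)\leq4(1-\kappa)^{n(T_0,t)}.
\]
Since $\psi$ is increasing, the intervals $[\min_ir_{ik},\max_ir_{ik}]$ are nested after $T_0$. With Lemma~\ref{lem-basic}(ii), this gives $|r_{ik}|\leq R_1$ at all times. On $[-R_1,R_1]$ we have $\psi'\geq\exp(-R_1)$, so the nested intervals shrink to a point and \eqref{box} and \eqref{decay} hold. Finally, $|g(r_{ik},\zeta_i)|\leq\exp(R_1)Z$, so $v_i$ is bounded and Lemma~\ref{lem-track} applies.
\end{IEEEproof}

\begin{thm}\label{th-fixed}
Let A1 and A2 hold, and let the graph be fixed with a spanning tree. For any $p\geq1$, any $\mu,\omega,\beta>0$ and any initial plant states and clocks, the rank-$1$ controller \eqref{inner}, \eqref{ctl} keeps $x_i,u_i,\zeta_i$ bounded, and there is $y^*\in\R^p$ such that
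\begin{equation}\label{speed}
\|y_i(t)-y^*\|=O(e^{-\alpha t})\quad\text{for all }\alpha<\min\{\mu\lambda_2,\beta\}.
\end{equation}
If $D(0)\leq1$, then $y_k^*\in[\min_ir_{ik}(0),\max_ir_{ik}(0)]$ for each $k$. If $D(0)=0$ and all $|r_{ik}(0)|\leq1$, then $y^*=\sum_i\pi_ir_i(0)$.
\end{thm}

\begin{IEEEproof}
Let $a$ be the least positive weight and $T=N^2F$. Every block is good, so Lemma~\ref{lem-main} gives boundedness, convergence of the $r_i$, and the claim for $D(0)\leq1$. All $\theta_i$ converge to one constant $\theta^*$.

For $t\geq T_0$, whenever $\chi_k(\tau_i)>0$, equation \eqref{clean} gives $|\zeta_i|\leq\bar a\osc\psi_k$. The right-hand side tends to zero, so $\varrho_{ik}\to1$ by \eqref{varrho}. Hence
\[
\dot\psi_k=-\mu\big(\chi_k(\omega t+\theta^*)I+E(t)\big)\mathcal L\psi_k,\qquad E(t)\to0.
\]
Because $\mathcal L\mathbf 1_N=0$, this equation passes to the quotient of $\R^N$ by the span of $\mathbf 1_N$. There $\mathcal L$ induces a map $\bar{\mathcal L}$ whose eigenvalues have real parts at least $\lambda_2$.

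For $E=0$, the transition matrix on the quotient is
\[
\exp\Big(-\mu\bar{\mathcal L}\int_s^t\chi_k(\omega s'+\theta^*)\,ds'\Big).
\]
The integral differs from $t-s$ by at most $F$. So this matrix has norm $O(e^{-\alpha(t-s)})$, uniformly in $s$, for every $\alpha<\mu\lambda_2$. Since $E(t)\to0$, Gr\"onwall's inequality gives $\osc\psi_k(t)=O(e^{-\alpha t})$ for every such $\alpha$. By \eqref{box} the same holds for $e(t)$, and Lemma~\ref{lem-track} gives \eqref{speed}.

If $D(0)=0$ and all $|r_{ik}(0)|\leq1$, both properties persist. Then $\psi_k=(r_{ik})_i$ and $\dot\psi_k=-\mu\chi_k(\tau_1)\mathcal L\psi_k$, which conserves $\pi^T\psi_k$.
\end{IEEEproof}

\begin{rem}
The speed in \eqref{speed} is that of \cite[Thm.~2]{Nguyen}, once the scalar gain there is absorbed in $\mu$ and the stable poles are placed at $-\beta$. It does not depend on $p$, because the gates have mean $1$. The cost is their peak value $4(p+1)$. The bound $|r_{ik}(0)|\leq1$ in the last claim reflects only the unit chosen for the outputs.
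\end{rem}

\begin{rem}\label{rem-bounded}
The signals $\tau_i$ and $z_i$ grow linearly, although their differences stay bounded. This growth can be removed when $D(0)\leq1$, that is, when the initial offsets are at most $1/\omega$ time units. Subtract $8n$ from $H$ on each $Z_n$ and interpolate as before. Whenever a gate is open, all clocks lie in one zone, so the trajectories do not change. The new encoder is bounded and periodic, and $\tau_i$ can be stored modulo $\Delta$. A small $\omega$ accommodates any known bound on the time offsets.
\end{rem}

The data need only $D\leq1$, not $D\to0$. As a result, consensus remains exact when the clocks run at slightly different rates.

\begin{prop}\label{prop-drift}
In the setting of Theorem~\ref{th-fixed}, add measurable terms $d_i(t)$ to $\dot\tau_i$. For each $\bar D\geq1$ there is $\varepsilon>0$, depending also on the graph and the design parameters, with the following property. If $D(0)\leq\bar D$ and all $|d_i|\leq\varepsilon$, then the outputs converge exponentially to a common constant.
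\end{prop}

\begin{IEEEproof}
Take $T=N^2F$, and require $2\varepsilon T\leq1/4$ and $4(p+1)\varepsilon F\leq1$. Variation of constants gives $D(t)\leq D(s)+2\varepsilon(t-s)$ for $t\geq s$. On a block starting with $D\leq\bar D$, we may therefore use $Z=\bar a(\bar D+11)$. The right-hand side of \eqref{listen} increases by $2(p+1)\varepsilon F^2\leq F/2$, so $M\geq M_0/2$. Hence there is $\kappa_1\in(0,1)$, independent of $\varepsilon$, with
\[
D((l+1)T)\leq(1-\kappa_1)D(lT)+2\varepsilon T.
\]
Require also $2\varepsilon T\leq\kappa_1/4$. By induction $D(lT)\leq\bar D$ for all $l$, and $\limsup_lD(lT)\leq1/4$. Thus $D(t)\leq1$ for all large $t$.

From then on, over any interval of length $F$, all $\theta_i$ stay within $1/2+\varepsilon F\leq3/4$ of a constant. Parts (ii) and (iii) of Lemma~\ref{lem-basic} are unaffected by the $d_i$. So the proof of \eqref{decay} applies, and Lemma~\ref{lem-track} completes the argument.
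\end{IEEEproof}

\section{Rank-One Output Consensus under Switching Topology}
\label{sec-switch}

\subsection{Markovian Switching}

Let the graph be $\mathcal G_{\sigma(t)}$, where $\sigma$ is an irreducible continuous-time Markov chain on $\{1,\ldots,\ell\}$ with generator $\mathcal Q$ and any initial distribution. Let $\mathcal G_\cup$ be the union of the $\ell$ graphs. Initial plant states and clocks are deterministic.

\begin{thm}\label{th-markov}
Let A1 and A2 hold, and apply \eqref{inner}, \eqref{ctl} with any $\mu,\omega,\beta>0$. If $\mathcal G_\cup$ has a spanning tree, then for all initial states there is a random $y^*\in\R^p$ with the following properties.
\begin{itemize}
\item[(i)] Almost surely, $x_i,u_i,\zeta_i$ are bounded and $y_i(t)\to y^*$ exponentially.
\item[(ii)] For each $m\geq1$ there is $\alpha>0$, independent of the initial states, with $\E\|y_i(t)-y^*\|^m=O(e^{-\alpha t})$.
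\end{itemize}
If $\mathcal G_\cup$ has no spanning tree, there are initial states for which consensus fails on every sample path.
\end{thm}

\begin{IEEEproof}
Let $a$ be the least positive weight in the $\ell$ graphs, and let $T=N^2\ell(F+1)$. Divide a block into $N^2\ell$ cells of length $F+1$, labeled cyclically by $1,\ldots,\ell$. The block is good if, during the last $F$ time units of each cell, $\sigma$ equals the label of that cell.

All entries of $e^{\mathcal Q}$ are positive and the holding times are exponential. So, given the history up to the start of the block, this event has probability at least some $\gamma_0>0$. Successive conditioning gives, for deterministic $s\leq t$,
\begin{equation}\label{count}
\E(1-\kappa)^{n(s,t)}\leq(1-\kappa\gamma_0)^{(t-s)/T-2}=Ce^{-\lambda(t-s)},
\end{equation}
where $C,\lambda>0$ do not depend on the initial states.

By Markov's inequality and the Borel--Cantelli lemma, almost surely $(1-\kappa)^{n(0,t)}\leq e^{-\lambda t/2}$ for all large integers $t$. Thus $n(0,t)$ grows at least linearly, and (i) follows from Lemmas~\ref{lem-main} and \ref{lem-track}.

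For (ii), Lemma~\ref{lem-main}(i) and \eqref{count} give
\[
\mathbb P(T_0>t)\leq\mathbb P(n(0,t)<n_0)\leq C(1-\kappa)^{-n_0}e^{-\lambda t}.
\]
Hence $R_1$ and $\|y^*\|$ have finite moments of all orders. Put $\varepsilon=\min\{1/2,\lambda/(4\Delta)\}$. On the event $T_0\leq\varepsilon t$, estimate \eqref{decay} yields
\[
e(t)\leq4\exp(R_0+\lambda t/4)(1-\kappa)^{n(t/2,t)}.
\]
Using \eqref{count} on this event and the tail bound on its complement, we get
\[
\E\min\{1,e(t)\}=O\big(e^{-\lambda t/4}+e^{-\lambda\varepsilon t}\big).
\]
Since $e(t)\leq2R_1$ and $R_1\geq2$,
\[
e(t)^m\leq(2R_1)^m\min\{1,e(t)\}^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\E\,e(t)^m$ decays exponentially, with an exponent independent of the initial states. Applying Lemma~\ref{lem-track} pathwise with $c=y^*$, and then Minkowski's inequality, proves (ii).

If $\mathcal G_\cup$ has no spanning tree, take two disjoint sets of nodes that receive nothing from outside. Give the agents of each set a common clock and a common rest value, with different rest values for the two sets. Then $\zeta_i\equiv0$ on both sets, and their outputs have different limits.
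\end{IEEEproof}

\begin{rem}
We do not claim the speed formula of \cite[Thm.~4]{Nguyen}, which is proportional to $\mu$. Such a formula cannot hold for large $\mu$ when some $\mathcal G_k$ lacks a spanning tree. A chain started in mode $k$ stays there until time $t$ with probability $e^{\mathcal Q_{kk}t}$, and on this event two groups can keep their initial disagreement, whatever $\mu$ is.
\end{rem}

\subsection{General Switching}

A deterministic switching signal may resonate with \eqref{ctl}, by switching all links off whenever a certain coordinate is sent. We prevent this by stretching the zones. Let
\[
\Phi(\tau)=\sgn(\tau)\big(\sqrt{1+|\tau|}-1\big),
\]
and use the time-invariant rank-$1$ controller
\begin{equation}\label{ctl2}
\begin{aligned}
z_i&=H(\Phi(\tau_i),r_i),\\
\dot\tau_i&=\omega+\chi_0(\Phi(\tau_i))\zeta_i,\\
v_{ik}&=\chi_k(\Phi(\tau_i))\,g(r_{ik},\zeta_i).
\end{aligned}
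\end{equation}
The connectivity assumption involves neither dwell time nor balance.

\begin{itemize}
\item[{\bf A3:}] For each $\varepsilon>0$ there are $S,\delta>0$ such that the set of $t$ for which $[t,t+S]$ is not $\delta$-rooted for $(a_{ij})$ has upper density less than $\varepsilon$.
\end{itemize}

Uniformly jointly rooted graphs are those for which this set is empty for some $S$ and $\delta$.

\begin{thm}\label{th-general}
Let A1--A3 hold. For any $\mu,\omega,\beta>0$ and any initial states, the controller \eqref{inner}, \eqref{ctl2} keeps $x_i,u_i,\zeta_i$ bounded, and there are $y^*\in\R^p$ and $\alpha>0$ with $\|y_i(t)-y^*\|=O(e^{-\alpha t})$.

If $(a_{ij}(t))$ is a bounded, jointly measurable, stationary ergodic process, this conclusion holds almost surely for all initial states if and only if the graph with weights $\E a_{ij}(0)$ has a spanning tree.
\end{thm}

\begin{IEEEproof}
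The function $\Phi$ is increasing and $1$-Lipschitz. By Lemma~\ref{lem-order}, $\theta$ again satisfies \eqref{lin} with bounded nonnegative weights, so $\theta$ and $\zeta_i$ are bounded. Since $\Phi'(\tau)\to0$ as $\tau\to\infty$, there is $T_1$ with
\[
|\Phi(\tau_i(t))-\Phi(\omega t)|\leq1/2\qquad\text{for all $i$ and }t\geq T_1.
\]
Parts (ii) and (iii) of Lemma~\ref{lem-basic} hold with $\Phi(\tau_i)$ in place of $\tau_i$. So $\psi_k$ satisfies \eqref{lin} after $T_1$, and $r_i$ is bounded. The weights are at least $\mu a_{ij}/(1+\bar a)$ on
\[
J_k=\{t\geq T_1:\dist(\Phi(\omega t),8k+\Delta\Z)\leq1\}.
\]
Up to a bounded set, $J_k$ is the union of the intervals $c^2\leq1+\omega t\leq(c+2)^2$ over $c=8k+n\Delta$, $n\geq0$. Their lengths tend to infinity, and $J_k$ has density $2/\Delta$.

Apply A3 with $\varepsilon=1/(N^2\Delta)$, and let $T=N^2S$. The set of $t$ with $[t,t+T]\subset J_k$ has density $2/\Delta$. Remove those $t$ for which one of the $N^2$ consecutive subintervals of length $S$ is not $\delta$-rooted. What remains has lower density at least $1/\Delta$.

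A maximal $T$-separated subset of its intersection with $[0,t]$ therefore has at least $(1/\Delta-o(1))t/(2T)$ points. Each point starts an interval of length $T$ on which Lemma~\ref{lem-moreau} contracts $\osc\psi_k$ by a fixed factor. So $\osc\psi_k$ decays exponentially, and we conclude as in Lemmas~\ref{lem-main} and \ref{lem-track}.

In the ergodic case, Birkhoff's theorem gives $\int_0^Sa_{ij}\to\infty$ almost surely whenever $\E a_{ij}(0)>0$. If the mean graph is rooted, the probability that $[0,S]$ is not $1$-rooted thus tends to $0$. By Birkhoff's theorem again, almost surely and for all integers $S$, this probability is the density of the exceptional set in A3. Hence A3 holds almost surely.

Conversely, weights of mean zero vanish almost everywhere, almost surely. If the mean graph is not rooted, the last paragraph of the proof of Theorem~\ref{th-markov} applies.
\end{IEEEproof}

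\begin{rem}
Stretching has a cost: the wait for a given coordinate grows with the clock reading, so convergence is not uniform in that reading. On the other hand, the proof uses only boundedness of $\theta$. One may therefore take $\dot\tau_i=\omega$ together with the periodic encoder of Remark~\ref{rem-bounded}, which makes $z_i$ bounded for all initial states.
\end{rem}

\section{Lower Bounds on the Rank}

Agents could agree without communication by steering all outputs to zero. A lower bound must exclude this, which we do as follows.

\begin{defi}\label{def-neutral}
A controlled agent is {\it neutral} if, for $\zeta_i\equiv0$, it has global coordinates $(r,\varphi)\in\R^p\times\R^d$ in which
\begin{equation}\label{neutral}
\dot r=0,\qquad\dot\varphi=f(r,\varphi),\qquad z_i=K(r,\varphi)\in\R^q,
\end{equation}
where $f$ and $K$ are locally Lipschitz, solutions exist for all $t\geq0$, and $y_i(t)\to r$.
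\end{defi}

Our controllers make the agents neutral, with $\varphi$ consisting of $\tau_i$, $\eta_i$ and the filter states in Lemma~\ref{lem-track}. The per-output rank-$1$ loops of \cite{Nguyen} do so as well.

\begin{thm}\label{th-lower}
Consider a fixed graph in which agent $1$ receives from nobody, and any rank-$q$ controller, possibly different for each agent, with unique closed-loop solutions. Suppose that agent $1$ is neutral and that $y_i-y_j\to0$ for all $i,j$ and all initial states. Then $q\geq1$. Moreover, $q\geq p$ in each of the following cases.
\begin{itemize}
\item[(a)] In \eqref{neutral}, $z_1$ is a linear output of an autonomous linear time-invariant subsystem whose state contains $r$.
\item[(b)] There are a closed ball $B\subset\R^p$ of positive radius and $M>0$ such that, for each $r\in B$ and each bounded set of values $\varphi(0)$, there is a time after which all these solutions satisfy $\|\varphi(t)\|\leq M$.
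\end{itemize}
\end{thm}

\begin{IEEEproof}
Fix the initial states of the other agents. Two initial states of agent $1$ that produce the same signal $z_1(\cdot)$ produce the same $y_2(\cdot)$, and $y_2(t)\to r$. Hence
\begin{equation}\label{determine}
\text{the signal $z_1(\cdot)$ determines $r$.}
\end{equation}
In particular $q\geq1$.

(a) By \eqref{determine}, $r$ vanishes on the unobservable subspace. Pass to the observable quotient, with state matrix $A$. The entries of $r$ are still $p$ independent linear functionals, and they vanish on the range of $A$. Thus $\dim\ker A\geq p$. By observability the output map is injective on $\ker A$, so $q\geq p$.

(b) We use the Brouwer degree; if $d=0$, omit $\varphi$ and $f$ below. We first recall the classical index computation for dissipative flows \cite{Kras}. Fix $c\in B$ and let $\Theta_t$ be the flow of $f(c,\cdot)$. On the sphere $\|\varphi\|=M+1$, the maps $(\Theta_t(\varphi)-\varphi)/t$, extended by $f(c,\varphi)$ at $t=0$, form a continuous homotopy. It has no zeros, because equilibria and periodic points have norm at most $M$. For large $t$ we have $\|\Theta_t(\varphi)\|\leq M$ on the sphere, so the map is homotopic to $-\varphi$. Therefore
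\begin{equation}\label{index}
\deg\big(f(c,\cdot),\{\|\varphi\|<M+1\},0\big)=(-1)^d.
\end{equation}

The set $\mathcal X=\{(r,\varphi):r\in B,\ f(r,\varphi)=0\}$ is compact. By \eqref{determine}, $r=\Gamma(K(r,\varphi))$ on $\mathcal X$ for some map $\Gamma:K(\mathcal X)\to\R^p$. This map is continuous, since $K:\mathcal X\to K(\mathcal X)$ is a closed surjection. Let $B$ have center $c_0$ and radius $2\varepsilon$. By the Weierstrass theorem there is a polynomial map $P:\R^q\to\R^p$ with
\[
\|P(K(r,\varphi))-r\|<\varepsilon\qquad\text{on }\mathcal X.
\]

Let $\|c-c_0\|<\varepsilon$ and $\Omega=\operatorname{int}B\times\{\|\varphi\|<M+1\}$. For $s\in[0,1]$, consider
\[
\Lambda_s(r,\varphi)=\big((1-s)r+sP(K(r,\varphi))-c,\ f(r,\varphi)\big).
\]
A zero of $\Lambda_s$ in $\bar\Omega$ belongs to $\mathcal X$. It then satisfies $\|\varphi\|\leq M$ and $\|r-c\|<\varepsilon$, so it lies in $\Omega$. Thus $\Lambda_0$ and $\Lambda_1$ have the same degree on $\Omega$.

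Moving the first argument of $f$ linearly from $r$ to $c$ deforms $\Lambda_0$ into $(r-c,f(c,\varphi))$ without changing its zeros. By \eqref{index}, the degree is $(-1)^d\neq0$. So $\Lambda_1$ has a zero, and $c\in P(\R^q)$.

The image of $P$ therefore contains an open ball of $\R^p$. By Sard's theorem, $q\geq p$.
\end{IEEEproof}

\begin{rem}
Consider neutral designs for agents satisfying A1 and A2 that must work, from all initial states, on every fixed rooted graph. By Theorems~\ref{th-fixed} and \ref{th-lower}, their minimum rank is exactly $1$. Within class (a) or class (b) it is exactly $p$, attained by the standard law $v_i=\mu\sum_ja_{ij}(r_j-r_i)$. By A2, every static law for $v_i$ that vanishes when $\zeta_i=0$ belongs to class (b). So for $p\geq2$, no such law can replace \eqref{ctl} at rank $1$. The bounded design of Remark~\ref{rem-bounded} does not contradict Theorem~\ref{th-lower}, since its clock lives on a circle and its initial states are restricted.
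\end{rem}

\section{Illustrative Example}

We specialize the design analytically to five bodies in $\R^3$ with different drag coefficients,
\[
\ddot y_i=-c_i\|\dot y_i\|^2\dot y_i+u_i,\qquad i=1,\ldots,5.
\]
With $\beta=1$, the rest value is $r_i=y_i+\dot y_i$, and the local feedback is $u_i=c_i\|\dot y_i\|^2\dot y_i-\dot y_i+v_i$. The design of \cite{Nguyen} sends three signals over each link. Controller \eqref{ctl} sends one, with $\Delta=32$.

On the directed ring with unit weights, $\lambda_2=1-\cos(2\pi/5)\approx0.691$. For $\mu=1$, Theorem~\ref{th-fixed} gives rendezvous at every exponential rate below this number, from arbitrary positions, velocities and clocks.

Now let an irreducible two-state Markov chain switch between the edge sets $\{1\to2,\,3\to4\}$ and $\{2\to3,\,4\to5\}$. Their union is a directed path, which is not balanced, so \cite[Thm.~4]{Nguyen} does not apply even to a single coordinate. By Theorem~\ref{th-markov}, all positions converge exponentially, almost surely and in every moment. Since agent $1$ receives nothing, the limit is $y_1(0)+\dot y_1(0)$.

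\section{Conclusions and Discussions}

For heterogeneous agents satisfying A1 and A2, one scalar diffusive signal and one controller state suffice for consensus of any number of outputs. The coupling strength is arbitrary, no common clock is needed, and the graph conditions are the same spanning-tree conditions as for full-rank coupling. Among neutral designs that converge globally on all rooted graphs, a rank below $p$ requires both nonlinearity and a failure of uniform ultimate boundedness.

These results concern the dimension of a noiseless continuous-time signal. They do not imply a lower bit rate, and the effects of noise, delay and sampling remain to be studied. We also leave open whether a rank-$1$ controller can converge uniformly in its clock reading on all uniformly jointly rooted graphs.

\end{document}
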